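\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\Hinf}{\mathbf{H}^{\infty}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbb{I}}

\title{A Short Proof of the Global Convergence of AdaLoss\\ for an Over-parameterized Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Du and Ward showed that the adaptive gradient method AdaLoss drives the training loss of a wide two-layer ReLU network to zero for any choice of hyper-parameters, at a width that does not depend on the target accuracy. We give a short, self-contained proof of their theorem. Its main step is that the norm of the residual, plus an explicit convex function of the inverse learning rate, never increases. This holds even while the learning rate is too large and the loss is growing, and it bounds the loss, the learning rate and the movement of the weights at once. The only probabilistic tools are the inequalities of Markov and Chebyshev. We recover both iteration bounds of the original theorem. For $n$ samples and failure probability $\delta$, the required width is smaller by a factor of $n^2/\delta^2$.
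\end{abstract}

\section{Introduction}

Gradient descent fits the training data with a wide two-layer ReLU network, provided that its learning rate is below a threshold determined by the data \citep{du2019}. Adaptive methods are meant to work without knowledge of that threshold. \citet[Theorem~4.1]{wu2019} proved such a guarantee for AdaLoss, a relative of AdaGrad that accumulates the norms of the residuals.

Their proof follows the algorithm through two regimes. While the learning rate is too large, one lemma limits the movement of the weights and another limits the growth of the loss. Once it is small enough, a third lemma restarts the analysis of gradient descent from the point reached. The induction is carried out before, at and after the crossing time, and each step relies on a four-term expansion of the squared residual. In all, eight lemmas are used, five of them imported from earlier papers. We ask:
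\begin{center}
\emph{Can a single inequality control AdaLoss in both regimes?}
\end{center}
We show that it can.

\paragraph{Our Results}
\begin{itemize}
\item We prove the theorem of \citet{wu2019} in full from two short lemmas, with explicit constants and a smaller width (Theorem~\ref{thm:main}). No result about neural networks or adaptive methods is assumed.
\item The first lemma also gives, in a few lines, their theorem on gradient descent with learning rate $\Theta(1/\norm{\Hinf})$, where $\Hinf$ is the infinite-width Gram matrix (Theorem~\ref{thm:gd}).
\end{itemize}

\paragraph{Challenges and Our Techniques}
The first obstacle is that neurons switch on and off during a step. Averaging the activations along the step turns the update of the residual into an exact matrix multiplication. Each entry of the matrix is squeezed between two empirical frequencies that depend only on the initialization. This gives a one-step bound for every learning rate, with no remainder terms (Lemma~\ref{lem:step}).

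The second obstacle is that the loss may grow. Let $\rho_k$ be the norm of the residual and $\beta_k$ the inverse learning rate. AdaLoss sets $\beta_{k+1}^2=\beta_k^2+\gamma\rho_k$ for a constant $\gamma$. Both the movement of the weights and the change in $\rho_k$ are therefore controlled by the increment of $\beta_k$. Measuring progress by $\beta_k$ instead of by $k$, we find a convex function $V$ for which
\[
\gamma\rho_k+V(\beta_k)\quad\text{is non-increasing from }k=0\text{ on}
\]
(Lemma~\ref{lem:energy}). This potential is our main contribution. It replaces the three lemmas described above, and it needs only one induction, which has no cases.

\subsection{Related Work}

\paragraph{Global Convergence of Neural Networks}
The model is that of \citet{du2019}. So is the plan of keeping every neuron near its initial value and using Gaussian anti-concentration there. \citet{arora2019} treat the residual as a perturbed linear recursion. Averaging the Jacobian along a step is a device of \citet{oymak2019,oymak2020}. They also use a potential, the residual norm plus a multiple of the distance travelled, and it is the closest precedent for ours. It decreases when the learning rate is small, so it does not cover the regime in which AdaLoss overshoots. \citet{song2019} reduced the width for gradient descent from order $n^6$ to order $n^4$ by entrywise concentration and the Frobenius norm. Our gain in width has the same origin.

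\paragraph{Adaptive Gradient Methods}
AdaGrad is due to \citet{duchi2011} and \citet{mcmahan2010}. \citet{ward2019} analyze its norm version in two stages, and \citet{xie2020} do so for smooth objectives under the Polyak--\L ojasiewicz inequality. From \citet{ward2019} and \citet{wu2019} we keep the count of the steps needed to reach a safe learning rate. The elementary inequality \eqref{eq:clock} is also standard in this literature. \citet{wu2022} revisit AdaLoss with squared residuals in the update. For a large initial learning rate their width depends on the target accuracy, so their result does not contain the one proved here. We know of no earlier proof of that result besides the original. Finally, adding a squared parameter error to a Lyapunov function, as our $V$ does, is a classical idea in adaptive control; see the survey of \citet{praly1991}.

\section{Problem Setup}

\paragraph{Notations}
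We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, and $z_+=\max\{z,0\}$. The failure probability $\delta$ and the accuracy $\varepsilon$ lie in $(0,1)$, and asymptotic bounds containing $\log(1/\varepsilon)$ are meant for $\varepsilon\le1/2$. As in \citet{wu2019}, $\widetilde O$ hides logarithms of $n$, $1/\lambda_0$ and $1/\delta$. It does not hide logarithms of the hyper-parameters.

\paragraph{Problem Setup}
The training data are $(\vx_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$.
\begin{asmp}\label{asmp:data}
Every input has $\norm{\vx_i}=1$, and every label has $|y_i|=O(1)$.
\end{asmp}
For weights $\vW=(\vw_1,\dots,\vw_m)$, the predictions and the loss are
\[
u_i(\vW)=\frac1{\sqrt m}\sum_{r=1}^m a_r(\vx_i^\top\vw_r)_+,\qquad L(\vW)=\frac12\norm{\vy-\vu(\vW)}^2 .
\]
The initial weights $\vw_r(0)\sim N(\mathbf 0,\vI)$ and the uniform signs $a_r\in\{-1,1\}$ are all independent. Only $\vW$ is trained, using
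\begin{equation}\label{eq:grad}
\frac{\partial L(\vW)}{\partial\vw_r}=\frac{a_r}{\sqrt m}\sum_{j=1}^n\big(u_j(\vW)-y_j\big)\,\vx_j\,\ind\{\vx_j^\top\vw_r\ge0\}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gradbound}
\Big\|\frac{\partial L(\vW)}{\partial\vw_r}\Big\|\le\sqrt{\frac nm}\,\norm{\vy-\vu(\vW)}.
\end{equation}

\begin{defn}
For $\vw\sim N(\mathbf 0,\vI)$ and $s\in\mathbb R$, let $p_{ij}(s)=\mathbb P(\vx_i^\top\vw\ge s,\ \vx_j^\top\vw\ge s)$. The Gram matrix $\Hinf\in\mathbb R^{n\times n}$ has entries $\Hinf_{ij}=\vx_i^\top\vx_j\,p_{ij}(0)$.
\end{defn}
\begin{asmp}\label{asmp:gram}
The least eigenvalue $\lambda_0$ of $\Hinf$ is positive.
\end{asmp}
The diagonal entries of $\Hinf$ equal $1/2$, so $\lambda_0\le1/2\le\norm{\Hinf}\le n/2$. For iterates $\vW(k)$ we put $\vu(k)=\vu(\vW(k))$ and $\rho_k=\norm{\vy-\vu(k)}$. We also fix
\[
\theta=\frac34\norm{\Hinf},\qquad E=\sqrt{\frac{2\norm{\vy}^2+n}{\delta}}=O\Big(\sqrt{\frac n\delta}\Big),\qquad R=\frac{\lambda_0}{8n}.
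\]
These will be a safe inverse learning rate, a bound on $\rho_0$, and the radius of the set
\[
\mathcal B=\{\vW:\ \norm{\vw_r-\vw_r(0)}\le R\text{ for all }r\}
\]
in which training takes place.

\section{Warm up: Gradient Steps of Any Size}

We begin with the constant learning rate update $\vW(k+1)=\vW(k)-\eta\,\partial L(\vW(k))/\partial\vW$. The following statement contains Theorem~3.1 of \citet{wu2019}.

\begin{thm}[Convergence Rate of Gradient Descent]\label{thm:gd}
Under Assumptions~\ref{asmp:data} and~\ref{asmp:gram}, let $m\ge2^{10}n^3E^2/\lambda_0^4$ and $0<\eta\le1/\theta$. With probability at least $1-\delta$, we have $\rho_k\le(1-\eta\lambda_0/4)^kE$ for all $k$.
\end{thm}

It follows from the next lemma, which is the only part of this section needed for AdaLoss. For $\beta>0$ define
\[
q(\beta)=1+\frac{2(\theta-\beta)_+-\lambda_0/4}{\beta}.
\]
This factor is positive, because $\beta q(\beta)\ge\theta-\lambda_0/4>0$.

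\begin{lem}[One Step]\label{lem:step}
Let $m\ge64n^4/(\lambda_0^2\delta)$. With probability at least $1-\delta$, we have $\rho_0\le E$ and the following holds. For all $\beta>0$ and all $\vW,\vW'\in\mathcal B$ with $\vW'=\vW-\beta^{-1}\partial L(\vW)/\partial\vW$,
\[
\norm{\vy-\vu(\vW')}\le q(\beta)\,\norm{\vy-\vu(\vW)}.
\]
\end{lem}
Since $E^2\ge n/\delta$ and $\lambda_0<1$, the widths in Theorems~\ref{thm:gd} and~\ref{thm:main} both satisfy the hypothesis.

\begin{proof}
\emph{The event.} Each $u_i(0)$ has mean $0$ and variance $1/2$, so $\mathbb E\rho_0^2=\norm{\vy}^2+n/2$. By Markov's inequality, $\rho_0\le E$ except with probability $\delta/2$. Let $\hat p_{ij}(s)$ be the fraction of indices $r$ with $\vx_i^\top\vw_r(0)\ge s$ and $\vx_j^\top\vw_r(0)\ge s$. It has mean $p_{ij}(s)$ and variance at most $1/(4m)$. By Chebyshev's inequality, all $2n^2$ numbers $\hat p_{ij}(\pm R)$ are within $R$ of their means, except with probability $2n^2/(4mR^2)\le\delta/2$. Assume that both events occur. As $\vx_i^\top\vw$ and $\vx_j^\top\vw$ are standard normal, $|p_{ij}(\pm R)-p_{ij}(0)|\le2R/\sqrt{2\pi}\le R$. Hence
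\begin{equation}\label{eq:freq}
|\hat p_{ij}(\pm R)-p_{ij}(0)|\le2R\qquad\text{for all }i,j.
\end{equation}

\emph{The step.} Put $\vw_r^t=(1-t)\vw_r+t\vw_r'$. Then
\[
(\vx_i^\top\vw_r')_+-(\vx_i^\top\vw_r)_+=\vx_i^\top(\vw_r'-\vw_r)\int_0^1\ind\{\vx_i^\top\vw_r^t\ge0\}\,dt .
\]
Multiply by $a_r/\sqrt m$, substitute \eqref{eq:grad} and sum over $r$. The result is the identity $\vy-\vu(\vW')=(\vI-\vG/\beta)(\vy-\vu(\vW))$, where
\[
\vG_{ij}=\vx_i^\top\vx_j\,g_{ij},\qquad g_{ij}=\frac1m\sum_{r=1}^m\int_0^1\ind\{\vx_i^\top\vw_r^t\ge0,\ \vx_j^\top\vw_r\ge0\}\,dt .
\]
Both $\vw_r^t$ and $\vw_r$ are within $R$ of $\vw_r(0)$, so
\begin{equation}\label{eq:sandwich}
\hat p_{ij}(R)\le g_{ij}\le\hat p_{ij}(-R).
\end{equation}
By \eqref{eq:freq}, every entry of $\vG-\Hinf$ is at most $2R$ in absolute value. Thus $\norm{\vG-\Hinf}\le2nR=\lambda_0/4$.

Every eigenvalue $\mu$ of $\Hinf$ lies in $[\lambda_0/2,\,2\theta-\lambda_0/2]$, and so $|\beta-\mu|\le\beta-\lambda_0/2+2(\theta-\beta)_+$. Since $\Hinf$ is symmetric, we conclude that $\norm{\beta\vI-\vG}\le\norm{\beta\vI-\Hinf}+\lambda_0/4\le\beta q(\beta)$.
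\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Work on the event of Lemma~\ref{lem:step}, and suppose that the bound holds up to time $k$. By \eqref{eq:gradbound}, each neuron travels at most $\eta\sqrt{n/m}\sum_{t\le k}\rho_t\le(4E/\lambda_0)\sqrt{n/m}\le R$ up to time $k+1$. The lemma then gives $\rho_{k+1}\le q(1/\eta)\rho_k=(1-\eta\lambda_0/4)\rho_k$.
\end{proof}

\section{AdaLoss for Over-parameterized Neural Networks}

The AdaLoss algorithm of \citet{wu2019} has hyper-parameters $b_0,\eta,\alpha>0$ and iterates
\[
b_{k+1}^2=b_k^2+\alpha^2\sqrt n\,\norm{\vy-\vu(k)},\qquad
\vW(k+1)=\vW(k)-\frac{\eta}{b_{k+1}}\frac{\partial L(\vW(k))}{\partial\vW}.
\]
Its stopping test only truncates this sequence, so we let it run forever. With
\[
\beta_k=\frac{b_k}{\eta},\qquad\gamma=\frac{\alpha^2\sqrt n}{\eta^2},
\]
the learning rate at step $k$ is $1/\beta_{k+1}$, and $\beta_{k+1}^2=\beta_k^2+\gamma\rho_k$. The theorem is stated in terms of
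\[
M=E+\frac2\gamma(\theta-\beta_0)_+^2,\qquad
N=\frac{(\theta^2-\beta_0^2)_+}{\gamma\sqrt\varepsilon},\qquad
K=\frac{4\beta_0}{\lambda_0}+\frac{16\gamma M}{\lambda_0^2}.
\]
Here $M$ bounds the residual, $N$ bounds the wait for a safe learning rate, and $K$ is the time scale of the decay that follows.

\begin{thm}[Convergence Rate of AdaLoss]\label{thm:main}
Under Assumptions~\ref{asmp:data} and~\ref{asmp:gram}, let $m\ge2^{12}n^3M^2/\lambda_0^4$. For this it suffices that
\begin{equation}\label{eq:width}
m=\Omega\left(\frac{n^4}{\lambda_0^4\delta}+\frac{\eta^4}{\alpha^4}\frac{n^2\norm{\Hinf}^4}{\lambda_0^4}\right).
\end{equation}
With probability at least $1-\delta$, for every $\varepsilon$ we have $\min_{0\le t\le T}\norm{\vy-\vu(t)}^2\le\varepsilon$, where
\begin{equation}\label{eq:T}
T=\lceil N\rceil+\big\lceil K\log(M/\sqrt\varepsilon)\big\rceil .
\end{equation}
In particular, the following bounds hold for any constant $C\ge3/4$.
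\begin{itemize}
\item \textbf{Case (1).} If $b_0/\eta\ge C\norm{\Hinf}$, then
\[
T=\widetilde O\left(\left(\frac{b_0}{\eta\lambda_0}+\frac{\alpha^2n}{\eta^2\lambda_0^2\sqrt\delta}\right)\log\frac1\varepsilon\right).
\]
\item \textbf{Case (2).} If $0<b_0/\eta\le C\norm{\Hinf}$, then
\[
T=\widetilde O\left(\frac{(\eta C\norm{\Hinf})^2-b_0^2}{\alpha^2\sqrt{n\varepsilon}}
+\left(\frac{\alpha^2n}{\eta^2\lambda_0^2\sqrt\delta}+\frac{\norm{\Hinf}^2}{\lambda_0^2}\right)\log\frac1\varepsilon\right).
\]
\end{itemize}
\end{thm}

The two cases are the conclusions of Theorem~4.1 of \citet{wu2019}. That theorem assumes $n^2/\delta^2$ times the width \eqref{eq:width} and uses one particular $C$ of order one, so it is contained in Theorem~\ref{thm:main}.\footnote{Their Appendix~B defines a value $C\ge1$. Their Table~1 gives a variant with $C\ge\norm{\mathbf H(0)}/\norm{\Hinf}$, where $\mathbf H(0)_{ij}=\vx_i^\top\vx_j\,\hat p_{ij}(0)$. Since $\hat p_{ij}(0)$ also satisfies \eqref{eq:sandwich}, we have $\norm{\mathbf H(0)-\Hinf}\le\lambda_0/4$ on our event, and this ratio is at least $3/4$. The factor $3/4$ in $\theta$ is chosen to cover both definitions.}

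\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:step}. Lemma~\ref{lem:energy} below shows that, for all $k\ge0$,
\begin{equation}\label{eq:three}
\rho_k\le M,\qquad \beta_k\le\beta_0+\frac{4\gamma M}{\lambda_0}=\frac{\lambda_0K}{4},\qquad \rho_{k+1}\le q(\beta_{k+1})\rho_k .
\end{equation}
If $\rho_k\le\sqrt\varepsilon$ for some $k<\lceil N\rceil$, we are done. Otherwise $\beta_{\lceil N\rceil}^2\ge\beta_0^2+N\gamma\sqrt\varepsilon\ge\theta^2$. For every $k\ge\lceil N\rceil$ we then have $q(\beta_{k+1})=1-\lambda_0/(4\beta_{k+1})\le e^{-1/K}$, and so
\[
\rho_T\le Me^{-(T-\lceil N\rceil)/K}\le\sqrt\varepsilon .
\]
This proves the guarantee with $T$ as in \eqref{eq:T}. It remains to put $T$ in asymptotic form, using $\gamma E=O\big(\alpha^2n/(\eta^2\sqrt\delta)\big)$.

\paragraph{Case (1)} Here $\beta_0\ge\theta$, so $N=0$ and $M=E$. Substituting into \eqref{eq:T} gives the bound.

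\paragraph{Case (2)} Let $\kappa=\norm{\Hinf}/\lambda_0$, so that $1\le\kappa\le n/\lambda_0$. Both $\beta_0$ and $\theta$ are at most $C\norm{\Hinf}$. Hence $N$ is at most the first term of the bound, and $K=O(\gamma E/\lambda_0^2+\kappa^2)$. This suffices if $M\le2E$. If $M>2E$, we must check that $\log M$ hides no hyper-parameter. In that case $\beta_0<\theta$ and $\gamma M\le4(\theta-\beta_0)^2\le4(\theta^2-\beta_0^2)$. Therefore $K=O(\kappa^2)$ and $M/\sqrt\varepsilon\le4N$, and
\[
K\log(M/\sqrt\varepsilon)\le K\log(4K)+K\log(N/K)\le\widetilde O(\kappa^2)+N .
\]
This completes the proof. \qed

\subsubsection{The Ingredient of the Proof}

Define the convex, continuously differentiable function
\[
V(\beta)=\frac{\lambda_0}{4}(\beta-\beta_0)+2(\theta-\beta)_+^2,\qquad\text{with}\qquad
V'(\beta)=\frac{\lambda_0}{4}-4(\theta-\beta)_+ .
\]

\begin{lem}[Potential]\label{lem:energy}
Let $m\ge2^{12}n^3M^2/\lambda_0^4$. On the event of Lemma~\ref{lem:step}, the sequence $\Phi_k=\gamma\rho_k+V(\beta_k)$ is non-increasing and at most $\gamma M$, and \eqref{eq:three} holds for all $k$.
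\end{lem}

\begin{proof}
Since $\gamma\rho_k=(\beta_{k+1}-\beta_k)(\beta_{k+1}+\beta_k)$ and $0<\beta_k\le\beta_{k+1}$,
\begin{equation}\label{eq:clock}
\beta_{k+1}-\beta_k\le\frac{\gamma\rho_k}{\beta_{k+1}}\le2(\beta_{k+1}-\beta_k).
\end{equation}
By the definition of $q$, then \eqref{eq:clock}, then the convexity of $V$,
\begin{align*}
\gamma\big(q(\beta_{k+1})-1\big)\rho_k
&=\Big(2(\theta-\beta_{k+1})_+-\frac{\lambda_0}{4}\Big)\frac{\gamma\rho_k}{\beta_{k+1}}\\
&\le-V'(\beta_{k+1})(\beta_{k+1}-\beta_k)\le V(\beta_k)-V(\beta_{k+1}).
\end{align*}
Thus, wherever the weights may be,
\begin{equation}\label{eq:key}
\gamma\,q(\beta_{k+1})\rho_k+V(\beta_{k+1})\le\Phi_k .
\end{equation}

We have $\Phi_0\le\gamma M$ because $\rho_0\le E$. Suppose that $\Phi_k\le\gamma M$. As $q>0$, inequality \eqref{eq:key} gives $V(\beta_{k+1})\le\gamma M$, and hence $\beta_{k+1}-\beta_0\le4\gamma M/\lambda_0$. By \eqref{eq:gradbound} and \eqref{eq:clock}, the distance travelled by any neuron up to time $k+1$ is at most
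\begin{equation}\label{eq:path}
\sqrt{\frac nm}\sum_{t=0}^{k}\frac{\rho_t}{\beta_{t+1}}
\le\sqrt{\frac nm}\,\frac{2(\beta_{k+1}-\beta_0)}{\gamma}
\le\sqrt{\frac nm}\,\frac{8M}{\lambda_0}\le R .
\end{equation}
So $\vW(k)$ and $\vW(k+1)$ lie in $\mathcal B$, and Lemma~\ref{lem:step} gives $\rho_{k+1}\le q(\beta_{k+1})\rho_k$. Inserting this in \eqref{eq:key} yields $\Phi_{k+1}\le\Phi_k$, which closes the induction.

The last two bounds in \eqref{eq:three} were obtained along the way. The first follows from $\Phi_k\le\gamma M$ and $V(\beta_k)\ge0$.
\end{proof}

\begin{rem}
The weights themselves converge to a global minimizer. Indeed, their path has finite length by \eqref{eq:path}, and $\rho_k\to0$ because $\gamma\sum_k\rho_k\le\sup_k\beta_k^2<\infty$.
\end{rem}

\section{Discussion on the Proof}

\paragraph{What has been removed?}
Table~\ref{tab:compare} matches the parts of the original argument with what is used here. The time at which $\beta_k$ crosses $\theta$ plays no role in bounding the trajectory. It appears only in the final count of iterations.

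\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Task & \citet{wu2019} & This paper\\
\midrule
Gram matrix and switching neurons & Lemmas B.1, B.3, B.4 & \eqref{eq:freq}, \eqref{eq:sandwich}\\
Change of the residual in one step & Four-term expansion, Section B.2 & An exact identity\\
Bounds on the loss and on $b_k$ & Lemmas 4.1, C.1, E.2 & \eqref{eq:key}\\
Movement of the weights & Lemmas 4.1, 4.2, E.2 & \eqref{eq:path}\\
Induction & Four stages, Sections C.1, C.2 & One paragraph\\
Wait for a safe learning rate & Lemma E.1 & The same count\\
\bottomrule
\end{tabular}
\caption{The two proofs side by side.}\label{tab:compare}
\end{table}

\paragraph{Why this potential?}
By \eqref{eq:clock}, the one-step bound says that $\gamma\rho$ changes by at most $-V'(\beta)$ per unit increase of $\beta$, however many iterations that increase takes. Integrating this rate gives $V$. Its linear part records the contraction supplied by $\lambda_0$. Its quadratic part pays in advance for all the steps that overshoot, and the total cost is at most $2\theta^2$ no matter how small $b_0$ is.

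\paragraph{Where is the form of the update used?}
In bounding the trajectory, it is used only through \eqref{eq:clock}, which ties the length of a step to the increment of $\beta_k$. If the update accumulated $\rho_k^2$ in place of $\rho_k$, that increment would carry an extra factor $\rho_k$ and would no longer control the step when the residual is small. \citet[Section~5]{wu2019} met the same obstacle, and we make no claim about that variant.

\end{document}
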